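# Finding hidden cliques in linear time with exponentially small error

Claude

*Autonomous unpublished manuscript*

A clique on $k$ vertices is hidden in an otherwise random $n$-vertex graph. Feige and Ron showed how to find it in linear time, with probability $2/3$, when $k\ge c\sqrt n$ and $c$ is a large constant. Later work lowered both $c$ and the failure probability. For every fixed $c>1/\sqrt e$ and all $k\ge c\sqrt n$, we give a randomized linear time algorithm that finds a maximum clique except with probability $e^{-\Omega(k)}$. When $1.545\sqrt n\le k<n$, it misses the hidden clique with probability $(1+o(1))k(n-k)2^{-k-1}$, which is asymptotically optimal even among algorithms with unlimited time. If $k$ is known, the exact optimum is attained in expected linear time for every fixed $c>1/\sqrt e$. The constants in our running times are very large.

**Keywords:** random graphs, hidden clique, large deviations

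## 1 Introduction

An instance $G$ of the hidden clique problem is generated from two integers $n$ and $k$. A uniformly random set $K$ of $k$ out of the $n$ vertices is made into a clique, and each of the other pairs becomes an edge independently with probability $1/2$. An algorithm sees $G$ and tries to recover $K$. For the values of $k$ considered here, $K$ is almost always the only maximum clique. The input has $\Theta(n^2)$ bits, so *linear time* means time $O(n^2)$.

Kučera (1995) noted that degrees reveal $K$ once $k$ is a large multiple of $\sqrt{n\log n}$. Alon, Krivelevich and Sudakov (1998) used an eigenvector to handle $k\ge c\sqrt n$ for large $c$. By guessing a few clique vertices they reached every fixed $c>0$, in polynomial time with an exponent that grows as $c$ decreases.

Feige and Ron (2010) obtained linear time by repeatedly deleting a vertex of least degree. Their theorem requires $c$ to be large and guarantees success with probability $2/3$. Dekel, Gurel-Gurevich and Peres (2014) gave a linear time algorithm with failure probability $\exp(-\Theta(n^{\epsilon_0}))$ for some $\epsilon_0>0$. It needs $c$ to be about $1.65$, and a refinement works for $c\ge1.261$.

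Deshpande and Montanari (2015) reached every $c>1/\sqrt e$ by message passing, in time $O(n^2\log n)$. Kunisky and Mao (2026) improved the running times for smaller $c$. For instance, they handle $c>1/\sqrt{2e}$ at essentially the cost of multiplying an $n\times n$ matrix by an $n\times\sqrt n$ matrix, which is $n^{2+o(1)}$ by Uznański (2026). These running times are not linear, and the stated failure probabilities are $o(1)$.

Since the randomness lies in the input, repeating an algorithm does not in general reduce its failure probability. Even exhaustive search errs with probability roughly $2^{-k}$, because a vertex outside $K$ may be adjacent to $k-1$ vertices of $K$. We ask whether a linear time algorithm can be this reliable.

### 1.1 Our results

Let $\mathrm{KL}$ denote relative entropy, with natural logarithms. For a probability measure $\nu$ on $\mathbb R^d$ with density $f$ relative to the standard Gaussian measure $\gamma$, put $\|\nu\|=(\int f^2d\gamma)^{1/2}$. Our error exponent is
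$$I(c)=\inf\big\{\mathrm{KL}(\nu\,\|\,\mathcal N(\mu,1)) : \mu\ge c\|\nu\|\big\},\tag{1}$$
where the infimum is over real $\mu$ and probability measures $\nu$ on $\mathbb R$.

**Theorem 1** *Fix $c>1/\sqrt e$ and $0<\beta<I(c)$. There is a randomized algorithm, which is not told $k$ and takes time $O(n^2)$ on every input, with the following guarantee. For all large $n$ and all $k\ge c\sqrt n$, it outputs a maximum clique of $G$ with probability at least $1-e^{-\beta k}$ (over $G$ and its own coins).*

**Proposition 2** *On the interval $c>1/\sqrt e$, the function $I$ is positive and left-continuous, and $I(c)\ge(c^2-1)/2$.*

Let $p^*(n,k)$ be the least probability of not returning $K$ that any algorithm can achieve, given $k$ and unlimited time. Once $I(c)>\ln2$, the error in Theorem 1 can be made negligible next to $p^*$.

**Corollary 3** *For $\sqrt{n/e}\le k<n$ we have $p^*(n,k)=(1+o(1))k(n-k)2^{-k-1}$. For $c\sqrt n\le k<n$, the algorithm of Theorem 1 fails to return $K$ with probability at most $(1+o(1))p^*(n,k)+e^{-\beta k}$. In particular, for $1.545\sqrt n\le k<n$, a linear time algorithm achieves failure probability $(1+o(1))p^*(n,k)$.*

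**Corollary 4** *Fix $c>1/\sqrt e$. There is an algorithm that, given $G$ and $k\ge c\sqrt n$, always outputs a clique of size $k$ and runs in expected time $O(n^2)$. It fails to return $K$ with probability exactly $p^*(n,k)$.*

We do not lower the constant $1/\sqrt e$ of Deshpande and Montanari. For $c$ between $1/\sqrt e$ and $1.545$, our bound for worst-case linear time is shown to be optimal only up to a constant factor in the exponent. The constant in the running time is of tower type, so the algorithm is not meant for practical use.

Section 2 lists the obstacles to an error as small as $e^{-\Omega(k)}$. Section 3 gives the algorithm and proves Theorem 1. Section 4 derives the corollaries, and the appendix proves Proposition 2.

## 2 What does it take to fail so rarely?

Several events that are usually ignored have probability $e^{-O(k)}$, and we must deal with them.

1. *The clique vertices may have misleading degrees.* Shifting all their degrees by a standard deviation costs only $e^{-O(k)}$. So we do not commit in advance to a rule for weighting vertices. We partition the vertices into a constant number of cells and try all weightings of the cells from a finite list.

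2. *Gaussian approximation has an additive error.* This is true of the limit theorem of Deshpande and Montanari (2015), and of total variation reductions to Gaussian models such as that of Ma and Wu (2015). We show that, after a little noise is added to the degrees, passing to a Gaussian matrix costs only a constant *factor* in probability.

3. *A reserved set may miss the clique.* As in Dekel et al. (2014), we obtain independence by setting vertices aside. We try several such sets.

4. *Outside vertices may imitate clique vertices.* Each imitator costs $e^{-\Theta(k)}$, so we allow a constant number of them and remove them by a bounded search.

## 3 The Noisy Degree Splitting algorithm

The algorithm has constant parameters: a rational $\sigma>0$ and positive integers $L,R,D,T,s$, where $D\ge2$ is a power of two. Let $A$ be the matrix with entry $1$ for an edge, $-1$ for a non-edge, and $0$ on the diagonal. Ties are always broken by vertex index.

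Vertices will receive *labels*, which are strings over $\{0,\dots,D-1\}$ and can also be read as strings of bits. For an integer $t=\sum_i t_i2^i$ with $t_i\in\{0,1\}$, the Walsh function $w_t$ maps a label with bits $b_0,b_1,\dots$ to $(-1)^{\sum_i t_ib_i}$. Under the uniform measure, the $w_t$ with $t<D^r$ form an orthonormal basis for the functions of the first $r$ symbols. In particular, $w_t$ depends only on the first $t$ symbols. We also regard $w_t$ as a $\pm1$ vector indexed by the labeled vertices.

Divide the vertices by index into $L$ parts of size at most $2n/L$. Carry out the following phases for each part $P$. Let $W$ be the complement of $P$, with fewer than $D^T$ of its last vertices discarded so that $D^T$ divides $N=|W|$. Let $A_W$ be the submatrix of $A$ on $W$.

**The splitting phase.**

1. Give each vertex of $W$ the empty label. A *cell* consists of all vertices that currently share a label.
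2. For $t=0,\dots,T-1$:

   (a) Compute $y_t=A_Ww_t+\sigma\sqrt N\,\eta_t$, where $\eta_t$ is a fresh standard Gaussian vector.

   (b) Sort each cell in increasing order of $y_t$, rounded to the nearest integer. Cut it into $D$ equal consecutive pieces numbered $0,\dots,D-1$. Append to each label the number of its piece.

Run the next three phases for every nonzero $x\in\{0,\dots,D^T\}^W$ that is constant on each final cell.

**The selection phase.** Let $U_0$ be the set of $v\in P$ with $\sum_{u\in W}A_{vu}x_u\ge R\|x\|_2/2$.

**The removal phase.** For $j=0,1,\dots$, let $U_{j+1}$ consist of the $\lfloor|U_j|/2\rfloor$ vertices of highest degree in $G[U_j]$. Stop when the set is empty.

**The inclusion phase.** For each nonempty $U=U_j$:

1. Let $X$ be the set of vertices of $G$ that are adjacent or equal to at least $0.8|U|$ vertices of $U$.
2. If $|X|\le24L|U|$, record a largest clique obtainable from $X$ by deleting at most $s$ vertices, if there is one.

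The output is a largest recorded clique, or the empty set if none was recorded.

There are constantly many choices of $P$ and $x$. Splitting and selection use constantly many sorts and matrix-vector products. Step 2 of the inclusion phase takes time $O(2^s|X|^2)$: find a non-adjacent pair and branch on which member to delete. Hence $U_j$ is processed in time $O(n|U_j|)$, and these times sum to $O(n^2)$.

Real arithmetic is not needed. Since $A_Ww_t$ is integral, the noise can be rounded before it is added. Its law can then be replaced by a tabulated law on $[-N,N]$ whose probabilities have $O(\log N)$ bits and are at most $1+1/N$ times the true ones. (Round each probability down and give the leftover mass to $0$.) For each $P$, this raises the probability of any event by a factor of at most $e^T$, which our bounds absorb.

### 3.1 Intuition

This subsection is not used in the proofs. Suppose that the likelihood ratio between the label of a clique vertex and that of a random vertex has second moment $\chi$. Weighting the vertices by this ratio gives clique vertices an advantage of $\mu=c\sqrt\chi$ standard deviations in weighted degree. Typically their scores then follow $\mathcal N(\mu,1)$, so $\chi$ grows to $e^{c^2\chi}$. This is the recursion of Deshpande and Montanari (2015), and it diverges exactly when $c>1/\sqrt e$.

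For the growth to stop, the scores of the clique vertices must instead follow some law $\nu$ with $\|\nu\|^2\le\chi$. This has probability about $\exp(-k\,\mathrm{KL}(\nu\|\mathcal N(\mu,1)))$, and minimizing the exponent gives (1). The algorithm need not know the right weights, since the Walsh functions span all weightings. Reusing the matrix biases the scores, but the bias is constant on each cell and so does not affect the sorting.

Once $\chi$ is large, the selection phase produces a fresh instance with a very large leading constant. The removal phase handles this instance. It is the variant LDRM that Feige and Ron (2010) tested experimentally, here removing half of the vertices in each round.

### 3.2 Analysis

Throughout, $n$ is large in terms of the constants. We begin with the splitting phase, for fixed $K$ and $W$, and use the following notation.

- $\ell=|K\cap W|$ and $\rho=\ell/\sqrt N$.
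- The *profile* is the empirical distribution of the final labels on $K\cap W$.
- $-\infty=z_0<z_1<\dots<z_D=\infty$ cut the line into intervals $B_j=(z_j,z_{j+1})$ of standard Gaussian measure $1/D$.

For a distribution $\nu$ on final labels, let $\nu_r$ be its marginal on the first $r$ symbols, and put
$$\chi_r=D^r\sum_{\lambda}\nu_r(\lambda)^2=\sum_{t<D^r}(\mathbb E_\nu w_t)^2,\qquad \mu_t=\frac{\rho\,\mathbb E_\nu w_t}{\sqrt{1+\sigma^2}}.\tag{2}$$
Thus $1=\chi_0\le\chi_1\le\dots\le\chi_T$. Let $\pi_\nu$ be the distribution on labels whose symbols $j_0,\dots,j_{T-1}$ are independent, with $\Pr[j_t=j]=\Pr[\mathcal N(\mu_t,1)\in B_j]$.

The *Gaussian run* is the splitting phase with $A_W$ replaced by $J+Z$. Here $J_{uv}=1$ for distinct $u,v\in K\cap W$, and $J_{uv}=0$ otherwise. The matrix $Z$ is symmetric with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it.

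**Lemma 5** *Suppose that $\rho\le2R$. There is a constant $C=C(\sigma,T,R)$ such that every event determined by $y_0,\dots,y_{T-1}$ is at most $C$ times as likely in the true run as in the Gaussian run.*

**Proof:** We replace the entries one at a time, as in Lindeberg's method, but we compare densities. Fix a value $y$ of $(y_0,\dots,y_{T-1})$. It determines $w_0,\dots,w_{T-1}$. For a given matrix $H$ in place of $A_W$, the density at $y$ is
$$(2\pi\sigma^2N)^{-NT/2}\exp\Big(-\frac1{2\sigma^2N}\sum_t\|y_t-Hw_t\|_2^2\Big).\tag{3}$$
Parametrize one entry of $H$, together with its mirror image, by $z$. Write it as $\sqrt2z$ on the diagonal, as $1+z$ for a pair inside the clique, and as $z$ otherwise. In the Gaussian run, $z$ is standard Gaussian. In the true run, $z=0$ in the first two cases and $z$ is a random sign in the third.

As a function of $z$, expression (3) is a positive multiple of $e^{\theta z-bz^2/2}$, where $b=2T/(\sigma^2N)$ and $\theta$ depends on $y$ and the other entries. The Gaussian average of this function is
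$$\Gamma=(1+b)^{-1/2}e^{\theta^2/(2+2b)}\ge e^{-b/2}e^{\theta^2/(2+2b)}.$$
So its value at $z=0$ is at most $e^{b/2}\Gamma$.

Its average over a random sign is $e^{-b/2}\cosh\theta$. There is an absolute constant $\kappa>0$ such that
$$\ln\cosh\theta\le\theta^2/2-\kappa\min(\theta^2,\theta^4)\quad\text{for all }\theta.$$
Indeed, $\theta^2/2-\ln\cosh\theta$ is positive for $\theta\ne0$, and is asymptotic to $\theta^4/12$ at zero and to $\theta^2/2$ at infinity. For $b\le2\kappa$ we obtain
$$\ln\frac{e^{-b/2}\cosh\theta}{\Gamma}\le\frac{b\theta^2}2-\kappa\min(\theta^2,\theta^4)\le\frac{b^2}{16\kappa}.$$

Both bounds are uniform in $\theta$, so they survive averaging over the other entries. After all replacements, the ratio of the two densities at $y$ is at most $\exp\big((N+\ell^2)b/2+N^2b^2/(16\kappa)\big)$, which is bounded by a constant. □

**Lemma 6** *Fix $\sigma,D,T,R$ and $\epsilon>0$, and suppose that $\rho\le2R$. For every $\nu$, the Gaussian run has profile $\nu$ with probability at most*
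$$\exp\big(-\ell(\mathrm{KL}(\nu\|\pi_\nu)-\epsilon)\big)+e^{-\Omega(N)}.$$

**Proof:** We use the Gaussian conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011). At the start of step $t$ all cells have equal size. Hence $w_0,\dots,w_t$ are orthogonal vectors of length $\sqrt N$, each constant on every cell.

The law of $Z$ is invariant under rotations. So for a fixed unit vector $u$, the component of $Zu$ in $u^\perp$ is standard Gaussian. Moreover, the compression of $Z$ to $u^\perp$ is a matrix of the same kind, independent of $Zu$. Apply this inductively. Conditioned on $Zw_i$ and $\eta_i$ for all $i<t$, which determine $w_t$, the component of $Zw_t/\sqrt N$ orthogonal to $w_0,\dots,w_t$ is standard Gaussian in that subspace. Complete it to a standard Gaussian vector $\xi_t\in\mathbb R^N$ by adding an independent Gaussian vector in the span of $w_0,\dots,w_t$.

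Put $g_t=(\xi_t+\sigma\eta_t)/\sqrt{1+\sigma^2}$. Each $g_t$ is standard Gaussian and independent of the earlier steps, so all the numbers $g_t(v)$ are independent. Up to an error of at most $2/\sqrt N$ per coordinate, the rounded vector $y_t$, divided by $\sqrt{N(1+\sigma^2)}$, equals
$$g_t+\mu_t\mathbf 1_{K\cap W}+(\text{a vector constant on each cell}).\tag{4}$$
Here $\mu_t$ is given by (2) for the realized profile. The error comes from rounding and from the zero diagonal of $J$. The last term of (4) has no effect on the sorting.

Fix a small $\tau>0$. Let $\mathcal E$ be the event that for every step $t$, every cell $S$ at the start of that step, and every $0<j<D$:

- fewer than $j|S|/D-\ell$ vertices of $S$ have $g_t\le z_j-\tau/2$, and
- more than $j|S|/D+\ell$ vertices of $S$ have $g_t\le z_j+\tau/2$.

The cells have size $\Omega(N)$ and $\ell=O(\sqrt N)$. By Hoeffding's inequality, $\mathcal E$ fails with probability $e^{-\Omega(N)}$.

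Suppose that $\mathcal E$ holds and that a clique vertex $v$ receives symbol $j$ at step $t$. If $j>0$, some non-clique vertex with $g_t>z_j-\tau/2$ is ranked below $v$ in its cell. If $j<D-1$, some non-clique vertex with $g_t\le z_{j+1}+\tau/2$ is ranked above $v$. By (4),
$$z_j-\tau\le g_t(v)+\mu_t\le z_{j+1}+\tau.\tag{5}$$
Choose $\tau$ so that widening any $B_j$ by $\tau$ on both sides multiplies its $\mathcal N(\mu,1)$ measure by at most $e^{\epsilon/T}$, for all $|\mu|\le2R$.

Now fix an assignment $(\lambda_v)$ of final labels to $K\cap W$ with empirical distribution $\nu$. It fixes all the $\mu_t$, and the conditions (5) become independent events. So the probability that $\mathcal E$ holds and this assignment occurs is at most $e^{\epsilon\ell}\prod_v\pi_\nu(\lambda_v)$. There are at most $\prod_\lambda\nu(\lambda)^{-\ell\nu(\lambda)}$ such assignments, and summing over them gives the claim. □

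The next lemma is deterministic. It says that every uninformative profile is costly.

**Lemma 7** *Let $a>1/\sqrt e$, $\beta_2<I(a)$ and $R$ be given. There are $\sigma,D,T$ such that $\mathrm{KL}(\nu\|\pi_\nu)\ge\beta_2$ whenever $\rho\ge a$ and $\rho^2\chi_T\le4R^2$.*

**Proof:** By Proposition 2, we can choose $\sigma$ so that $a'=a/(1+\sigma^2)$ satisfies $I(a')>\beta_2$. Put $v_j=\min(1,|B_j|^2)$, where $|B_j|$ is the length of $B_j$. As $D\to\infty$, the intervals meeting any fixed bounded set shrink to length zero, so $\theta_D=(D^{-1}\sum_jv_j^2)^{1/2}\to0$. Choose $D$ with $8R^3\theta_D\le I(a')-\beta_2$. Finally, let $r_0=0$ and $r_{i+1}=D^{r_i}$, and take $T=r_h$, where $(1+\sigma^2)^h>16R^2$.

Since $\rho>1/2$, we have $\chi_T\le16R^2$. Hence $\chi_{r_{i+1}}\le(1+\sigma^2)\chi_{r_i}$ for some $i<h$. Put $r=r_{i+1}$, $\vec\mu=(\mu_0,\dots,\mu_{r-1})$ and $\mu=\|\vec\mu\|_2$. By (2), $\mu^2=\rho^2\chi_{r_i}/(1+\sigma^2)$, and therefore
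$$a'\sqrt{\chi_r}\le\mu\le2R.$$

Let $\tilde\nu$ be the probability measure on $\mathbb R^r$ whose density relative to $\gamma$ is $D^r\nu_r(j_0,\dots,j_{r-1})$ on the box $B_{j_0}\times\dots\times B_{j_{r-1}}$. Then $\|\tilde\nu\|=\sqrt{\chi_r}$. Projecting onto the direction of $\vec\mu$ increases neither this norm nor relative entropy. So by (1),
$$\mathrm{KL}(\tilde\nu\,\|\,\mathcal N(\vec\mu,\mathrm{Id}))\ge I(a').$$

It remains to return to the discrete setting. Let $\zeta_j$ be a standard Gaussian conditioned on $B_j$, and put $\psi_j(u)=\ln\mathbb E\,e^{u(\zeta_j-\mathbb E\zeta_j)}$. Expanding both relative entropies and using $D\Pr[\mathcal N(u,1)\in B_j]=\mathbb E\,e^{u\zeta_j-u^2/2}$ gives
$$\mathrm{KL}(\tilde\nu\,\|\,\mathcal N(\vec\mu,\mathrm{Id}))-\mathrm{KL}(\nu_r\|(\pi_\nu)_r)=\sum_{t<r}\mathbb E_\nu\,\psi_{j_t}(\mu_t).\tag{6}$$
The second derivative $\psi_j''(u)$ is the variance of $\mathcal N(u,1)$ conditioned on $B_j$. This is at most $v_j$, since conditioning a Gaussian on an interval does not increase its variance. So $\psi_j(u)\le v_ju^2/2$. By Cauchy–Schwarz, $\mathbb E_\nu v_{j_t}\le\sqrt{\chi_r}\,\theta_D\le4R\theta_D$. Thus (6) is at most $8R^3\theta_D$, and
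$$\mathrm{KL}(\nu\|\pi_\nu)\ge\mathrm{KL}(\nu_r\|(\pi_\nu)_r)\ge\beta_2.\qquad□$$

**Corollary 8** *Let $a>1/\sqrt e$, $\beta_1<I(a)$ and $R$ be given. There are $\sigma,D,T$ such that the following holds whenever $\ell\ge a\sqrt N$. With probability at least $1-e^{-\beta_1\ell}$, one of the vectors $x$ tried by the algorithm satisfies $\sum_{u\in K\cap W}x_u\ge R\|x\|_2$.*

**Proof:** Let $\nu$ be the profile, and let $x$ equal $\lceil D^T\nu(\lambda)\rceil$ on the cell with label $\lambda$. Then
$$\sum_{u\in K\cap W}x_u\ge\ell\chi_T,\qquad\|x\|_2\le\sqrt N(\sqrt{\chi_T}+1)\le2\sqrt{N\chi_T}.$$
So it suffices that $\rho^2\chi_T\ge4R^2$. This is automatic if $\rho\ge2R$.

For $\rho<2R$, pick $\epsilon>0$ with $\beta_2=\beta_1+2\epsilon<I(a)$, and take $\sigma,D,T$ from Lemma 7. There are at most $(\ell+1)^{D^T}$ profiles. By Lemmas 5–7,
$$\Pr[\rho^2\chi_T<4R^2]\le C(\ell+1)^{D^T}\big(e^{-(\beta_1+\epsilon)\ell}+e^{-\Omega(N)}\big).$$
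This is at most $e^{-\beta_1\ell}$ because $\ell=\Theta(\sqrt N)$. □

We turn to the removal phase. Feige and Ron (2010) followed one clique vertex through a "tentative run", in which removing vertices of low degree can only bias its degree upward. We extend this idea to many clique vertices at once. We use the inequality of Harris (1960): under a product measure, conditioning on an increasing event does not raise the expectation of a decreasing function.

**Lemma 9** *There is an absolute constant $C_0$ with the following property. Let $U_0$ have $m$ vertices, let a fixed set $Q\subseteq U_0$ of size $q$ be a clique, and let the other pairs be independent fair edges. If $q^2\ge C_0m$, then with probability at least $1-\exp(-q^3/(C_0m))$, some $U_j$ satisfies $|U_j|\ge q/6$ and $|U_j\cap Q|\ge0.9|U_j|$.*

**Proof:** Note that $q\ge C_0$. Write the submatrix of $A$ on $U_0$ as $\mathbf 1_Q\mathbf 1_Q^\top+E$. Hoeffding's inequality and a $1/4$-net of the sphere give
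$$\Pr[\|E\|>q/100]\le2\cdot9^me^{-\Omega(q^2)}=e^{-\Omega(q^2)}$$
when $C_0$ is large.

Put $Q_j=U_j\cap Q$ and $F_j=U_j\setminus Q$. Call $v\in Q_j$ *weak* in round $j$ if $(E\mathbf 1_{U_j})_v\le-q/4$. We first show that, with the required probability, every round $j$ has at most $b_j=(3/4)^jq/8$ weak vertices. If round $j$ has more, there is a set $B\subseteq Q_j$ with $|B|>b_j$ and
$$\sum_{u\in F_j}\sum_{v\in B}A_{uv}\le-|B|q/5.\tag{7}$$

Fix $j$ and possible values of the sets $Q_0\supseteq\dots\supseteq Q_j\supseteq B$. There are at most $(j+2)^q$ choices. Define a *forced run*, in which the $Q_i$ take these values and $F_{i+1}$ consists of the $\lfloor m/2^{i+1}\rfloor-|Q_{i+1}|$ vertices of $F_i$ of highest degree into $F_i\cup Q_i$. Whenever the true run has the prescribed sets $Q_i$, it agrees with the forced run.

In the forced run, condition on the edges inside $F_0$, on the sets $F_1,\dots,F_j$, and on the edges between $F_0\setminus F_j$ and $Q$. For $u\in F_j$, the only constraint on the vector $(A_{uv})_{v\in Q}$ is that, for each $i<j$, the vertex $u$ outranks all of $F_i\setminus F_{i+1}$ in round $i$. This is an increasing event that involves no other unexposed edges. Hence these vectors are conditionally independent. By Harris's inequality, the conditional expectation of $\exp(-\theta\sum_{v\in B}A_{uv})$ is at most $e^{\theta^2|B|/2}$ for $\theta\ge0$. Since $|F_j|\le m2^{-j}$, the probability of (7) in the forced run is at most
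$$\exp\Big(-\frac{|B|q^22^j}{50m}\Big)\le\exp\Big(-\frac{(3/2)^jq^3}{400m}\Big).$$
We have $\ln(j+2)\le(3/2)^j$, and may assume $q^2\ge800m$. So the sum over all $j$ and all choices is at most $2\exp(-q^3/(800m))$. As $q^2\ge q^3/m$, the two failure probabilities add up to at most $\exp(-q^3/(C_0m))$ when $C_0$ is large.

Assume that neither failure occurs. At most $\sum_jb_j=q/2$ clique vertices are removed while weak. So there is a first round $j$ that removes a clique vertex $v$ which is not weak, and in that round $|Q_j|\ge q/2$. Thus $(A\mathbf 1_{U_j})_v>q/4$. Every $u\in F_{j+1}$ outranks $v$, so $(E\mathbf 1_{U_j})_u>q/4$. It follows that
$$|F_{j+1}|\le16\|E\|^2|U_j|/q^2\le0.0016|U_j|.$$
Since $|U_{j+1}|\ge|U_j|/3\ge q/6$, the set $U_{j+1}$ is as required. □

For the inclusion phase, observe that the expected number of $k$-cliques with exactly $j$ vertices outside $K$ is at most
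$$(kn)^j2^{-j(2k-j-1)/2}\le\big(kn2^{-(k-1)/2}\big)^j.\tag{8}$$

**Lemma 10** *For all constants $L$ and $M$ there is an $s$ such that the following holds with probability at least $1-e^{-Mk}$ when $k\ge\sqrt{n/e}$. For every set $U$ with $|U|\ge k/(12L)$ and $|U\cap K|\ge0.9|U|$, the inclusion phase applied to $U$ records a maximum clique of $G$.*

**Proof:** Fix $S\subseteq K$ with $|S|\ge0.9k/(12L)$. A vertex outside $K$ has at least $0.7|S|$ neighbors in $S$ with probability at most $e^{-k/(200L)}$, independently of the other such vertices. So the probability that some such $S$ has $s$ such vertices is at most $2^kn^se^{-sk/(200L)}$. The probability that some $k$-clique has at least $s$ vertices outside $K$ is at most the sum of (8) over $j\ge s$. For a large constant $s$, the two bounds total at most $e^{-Mk}$. Assume that neither event occurs.

Each vertex of $X\setminus K$ has at least $0.7|U|$ neighbors in $U\cap K$. Hence $|X|\le k+s\le24L|U|$. A maximum clique $K^*$ has at least $k$ vertices, fewer than $s$ of them outside $K$. So it misses fewer than $s$ vertices of $K$. Each of its vertices is therefore adjacent or equal to at least $0.9|U|-s\ge0.8|U|$ vertices of $U$. Thus $K^*\subseteq X$ and $|X\setminus K^*|\le s$. □

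These pieces combine to give the main theorem.

**Proof of Theorem 1:** By Proposition 2, choose $\epsilon>0$ so that
$$a=(1-2\epsilon)c>1/\sqrt e\qquad\text{and}\qquad\beta_1=\frac{\beta+\epsilon}{1-2\epsilon}<I(a).$$
Put $M=\beta+\epsilon$, and call a probability *negligible* if it is $O(e^{-Mk})$. We choose $L$ first, then $R$, and then $\sigma,D,T,s$ as in Corollary 8 and Lemma 10.

A given part contains at least $\epsilon k$ vertices of $K$ with probability at most $2^k(2/L)^{\epsilon k}$. Choose $L$ so that this is negligible, and fix a set $K$ for which it happens in no part. Let $P$ be a part with $|P\cap K|\ge k/L$. For this part, $\ell\ge(1-2\epsilon)k\ge a\sqrt N$.

Except with probability $e^{-\beta_1\ell}\le e^{-Mk}$, Corollary 8 provides a vector $x$ with $\sum_{u\in K\cap W}x_u\ge R\|x\|_2$. This vector is determined by $K$, $G[W]$ and the noise. Condition on these, and expose the edges between $P$ and $W$.

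Put $\delta=e^{-R^2/8}$. By Hoeffding's inequality, each vertex of $P\setminus K$ enters $U_0$ with probability at most $\delta$, and each vertex of $P\cap K$ is left out with probability at most $\delta$. These events are independent. For small $\delta$, the probability of leaving out more than half of $P\cap K$ is at most $(2\sqrt\delta)^{k/L}$, which is negligible. Also $\mathbb E\,e^{|U_0\setminus K|}\le e^{2\delta n}$, so $|U_0\setminus K|\le2\delta n+Mk$ except with probability $e^{-Mk}$. We may therefore assume that
$$q=|U_0\cap K|\ge\frac k{2L},\qquad m=|U_0|\le2\delta n+(M+1)k\le6\delta k^2.$$

This gives $q^2/m\ge1/(24L^2\delta)$ and $q^3/m\ge k/(48L^3\delta)$. Take $R$ large enough that these are at least $C_0$ and $C_0Mk$ respectively. The edges inside $P$ have not been exposed, so Lemma 9 applies. Except with negligible probability, some $U_j$ has at least $k/(12L)$ vertices, at least nine tenths of them in $K$.

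Lemma 10 covers all such sets simultaneously. So a maximum clique is recorded except with negligible probability. The total failure probability is $O(e^{-(\beta+\epsilon)k})$, which is at most $e^{-\beta k}$ for large $n$. □

## 4 Some consequences

**Proof of Corollary 3:** Let $Y$ be the number of $k$-cliques in $G$. Given $G$, the set $K$ is uniform among them. Hence $p^*=\mathbb E[1-1/Y]$, and any algorithm errs with probability at most
$$p^*+\Pr[\text{its output is not a }k\text{-clique}].\tag{9}$$

Put $p=k(n-k)2^{-k}$, and consider three events.

- Some vertex outside $K$ is adjacent to all of $K$. This has probability at most $p/k$.
- Two vertices outside $K$ each have exactly $k-1$ neighbors in $K$. This has probability at most $p^2$.
- Some $k$-clique has at least two vertices outside $K$. This has probability at most $2^{-1.4k}$, by the left side of (8) for $j=2$ and the right side for $j\ge3$.

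All three probabilities are $o(p)$. Suppose that none of the events occurs. Then $G$ has no clique of size $k+1$. Moreover, $Y=2$ if some vertex outside $K$ has exactly $k-1$ neighbors in $K$, and $Y=1$ otherwise. Such a vertex exists with probability $(1+o(1))p$, so $p^*=(1/2+o(1))p$.

For the algorithm of Theorem 1, the second term of (9) is at most $e^{-\beta k}+o(p)$. Finally, Proposition 2 gives $I(1.545)>0.6935>\ln2$. With $\beta=0.6935$ we have $e^{-\beta k}=o(p)$. □

For Corollary 4 we back up a fast algorithm with slower and more reliable ones. This is a standard route to bounds on expected time; see Coja-Oghlan (2006) for hidden independent sets in expected polynomial time.

**Proof of Corollary 4:** Put $h=\lceil k^{0.6}\rceil$. Run the following stages until a clique with at least $k$ vertices is found, and output $k$ of its vertices.

1. Run the algorithm of Theorem 1 with any fixed $0<\beta<I(c)$.
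2. For every set of $h$ vertices, add its common neighbors, and try all ways of deleting at most $h$ vertices.
3. Try all sets of $k$ vertices.

Stage 2 is reached with probability at most $e^{-\beta k}$ and takes time $n^{2h+O(1)}=e^{o(k)}$. It succeeds unless the first $h$ vertices of $K$ have more than $h$ common neighbors outside $K$. That event has probability at most $n^h2^{-h^2}=e^{-\Omega(k^{1.2})}$, while stage 3 takes time $e^{O(k\log n)}$. So the expected time is $O(n^2)$. The output is always a $k$-clique, so by (9) the error probability is exactly $p^*$. □

We do not know whether failure probability $(1+o(1))p^*$ can be achieved in worst-case linear time for every $c>1/\sqrt e$.

## A How large is the exponent?

**Proof of Proposition 2:** Call a pair $(\nu,\mu)$ *feasible* for $c$ if $\mu\ge c\|\nu\|$, and call $\mathrm{KL}(\nu\|\mathcal N(\mu,1))$ its *cost*. The function $I$ is nondecreasing, and taking $\nu=\gamma$ shows that $I(c)\le c^2/2$. If $\nu$ has mean $u$, then
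$$\mathrm{KL}(\nu\|\mathcal N(\mu,1))=\mathrm{KL}(\nu\|\mathcal N(u,1))+(\mu-u)^2/2.\tag{10}$$

*The quadratic bound.* We may assume that $c>1$. Bessel's inequality for the functions $1$ and $x$ gives $\|\nu\|^2\ge1+u^2$. By Cauchy–Schwarz, a feasible pair satisfies
$$\mu\ge c\sqrt{1+u^2}\ge u+\sqrt{c^2-1}.$$
By (10), its cost is at least $(c^2-1)/2$.

*Bounded cost implies bounded $\mu$.* By (10) with $\mu=0$ and Jensen's inequality, $u^2/2\le\mathrm{KL}(\nu\|\gamma)\le\ln\|\nu\|^2$. Consider a pair of cost at most $B$ that is feasible for some $c\ge1/2$. It satisfies both $\mu\ge e^{u^2/4}/2$ and $|\mu-u|\le\sqrt{2B}$. So $\mu$ and $|u|$ are bounded in terms of $B$.

*Left-continuity.* Let $1/2\le c'<c$. In the infimum defining $I(c')$, only pairs of cost at most $c^2/2+1$ matter. Replacing $\mu$ by $\mu c/c'$ makes such a pair feasible for $c$. By (10) and the previous paragraph, this changes its cost by $O(c-c')$. Hence $I(c')\le I(c)\le I(c')+O(c-c')$.

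*Positivity.* Given a feasible pair, let $\phi(x)=e^{\mu(x-\mu)}$. This function has norm $1$ in $L^2(\gamma)$. Using Cauchy–Schwarz and $\mu\le e^{(\mu^2-1)/2}$, we get
$$\mathbb E_\nu\phi\le\|\nu\|\le\frac\mu c\le\frac{e^{\mu^2/2}}{c\sqrt e}.$$
Under $\mathcal N(\mu,1)$ we have $\mathbb E\phi=e^{\mu^2/2}$ and $\mathbb E\phi^2=e^{2\mu^2}$. By the variational formula for relative entropy, for every $\theta\ge0$ the cost is at least
$$-\theta\,\mathbb E_\nu\phi-\ln\mathbb E\,e^{-\theta\phi}\ge\theta(\mathbb E\phi-\mathbb E_\nu\phi)-\theta^2\,\mathbb E\phi^2/2.$$
For $c>1/\sqrt e$, optimizing $\theta$ shows that the cost is at least $\frac12e^{-\mu^2}\big(1-\frac1{c\sqrt e}\big)^2$. Since $\mu$ is bounded over the pairs of cost at most $1$, we conclude that $I(c)>0$. □
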